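# Selfish agents can cooperate at asymptotically optimal speed in the minority game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the repeated minority game with a large odd number $N$ of identical agents, who cannot communicate but see each day's attendance. We show that a simple win-stay-lose-shift rule, in which the best-balanced days are ignored, is an exact equilibrium for selfish agents with a common time horizon. It is subgame perfect for every discount factor. For every rolling horizon of $n$ days, it is stable against one-day deviations. It has no trapping state, and all agents win equally often in the long run. The deviation from an even split on day $t$ is $O(N^{2^{-t}})$ in root mean square, uniformly in the horizon, and so is $O(1)$ after $\log_2\log_2N$ days. We also prove that no common strategy, whatever its memory and whether or not it is stable, can improve the exponent $2^{-t}$. The least time in which identical agents can reach a perfect split with high probability is $\log_2\log_2N-\Theta(\log\log\log N)$. Thus selfishness costs no time, to leading order.

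## I. Introduction

The minority game [1] is a symmetric form of Arthur's El Farol problem [2]. Every day, each of $N=2M+1$ agents picks one of two restaurants, and those in the less crowded one win. At most $M$ agents can win. The basic question is how closely, and how quickly, selfish agents can approach this maximum without communicating.

Random choice leaves a shortfall of order $\sqrt N$. Reents, Metzler and Kinzel [3] reduced it to order one by letting losers shift with a small prescribed probability. Dhar, Sasidevan and Chakrabarti [4] made this probability depend on the current imbalance, and found a relaxation time of order $\log\log N$. They also tuned it so that an agent who cares only about the next day cannot gain by cheating.

This tuning fails at the perfect split $M:M+1$. There a loser gains nothing by moving, and the system freezes with the same agents losing forever. Ref. [4] escaped by imposing a reset which is not stable against cheating, and obtained fluctuations of order $N^\epsilon$. It also asked what happens when agents look more than one day ahead.

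Sasidevan and Dhar [5] took up both issues, using discounted payoffs. Because of the trapping state, they replaced Nash equilibrium by "co-action" equilibrium, in which agents in the same position change their strategies jointly. In that setting Rajpal and Dhar [6] reached a perfectly efficient and fair cycle in a time of order $N$. Other variants of the strategy of [4], with prescribed shift probabilities, are studied in [7,8].

On the game-theoretic side, the equilibria of a single round were classified by Kets and Voorneveld (see [9]). There are folk theorems for patient players who may be given different strategies [10], and symmetric equilibria have been constructed for other repeated allocation games [11–13]. These works do not give a fast, non-trapping equilibrium for a large population in the minority game.

In this paper we show that such an equilibrium exists for every horizon, so that the Nash concept need not be given up. The agents still remember only one day, but it is not always yesterday. We then show that its speed cannot be improved to leading order. The strategy of [4] resembles interpolation search, whose $\log_2\log_2N$ running time is optimal for probing an ordered random table [14,15]. Agents with long memories are more powerful than such probes, because they can count the members of arbitrary sets of private histories. We prove that this extra power is worth $\Theta(\log\log\log N)$ days.

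Section II defines the model and states the results. Section III deals with efficiency and fairness, and Section IV with stability against cheaters. Section V proves the speed limit, and Section VI shows that its correction term is needed. Section VII has some closing remarks. An estimate for the shift probability is proved in the Appendix.

## II. Definition of the model and results

The restaurants are called A and B. An agent gets payoff 1 if her restaurant has at most $M$ customers, and 0 otherwise. After day $t$, the attendance $y_t$ at A is announced. We write the number of winners as $M-\Delta(t)$, so that $\Delta(t)\ge0$. A day with $\Delta=0$ is *perfect*, and $\tau$ is the first perfect day. We put $\ell=\log_2\log_2N$.

The agents have no labels. A *common strategy* gives each agent's choice on day $t$ as the same function of $y_1,\dots,y_{t-1}$ and of her private random seed. The seeds are independent and identically distributed. This allows unlimited memory of one's own choices and payoffs. It also covers independently drawn strategy tables, as in [1].

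We consider two kinds of objective, each shared by all agents.

* **Discount factor $\beta\in[0,1)$**, as in [5]. We call a strategy *stable* if, after every history of choices, no agent can raise her expected discounted payoff by any unilateral change of plan. This is subgame perfection.
* **Rolling horizon of $n\ge1$ days**, as in [4]. Here the objective moves forward every day, and we use the usual criterion of consistent planning [16]. A strategy is *stable* if, after every history, no agent can raise her expected total over the next $n$ days by changing her next choice, given that everyone follows the strategy afterwards.

**The rule.** Fix an integer threshold $h\ge1$ and probabilities $p_h,\dots,p_M$, with $p_M=1/2$. The *reference day* is the most recent day with $\Delta\ge h$, and its value of $\Delta$ is the *state* $k$. We start from a fictitious day 0 on which everybody was at B, so that $k=M$.

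* The $M-k$ winners of the reference day, called *anchors*, go where they went on that day.
* Each of its $M+1+k$ losers, called *floaters*, independently goes to that day's winning restaurant with probability $p_k$, and to the other one otherwise.

For $h=1$ this is win-stay-lose-shift with perfect days ignored.

**Theorem 1.** There are absolute constants $N_0,h_0,C,c>0$ with the following property. For every odd $N\ge N_0$, and every discount factor or rolling horizon, one can choose $h\le h_0$ and the $p_k$ so that:

1. The rule is stable.
2. $\langle\Delta(t)^2\rangle^{1/2}\le CN^{2^{-t}}$ for all $t\ge1$, and $\langle\tau\rangle\le\ell+C$.
3. After every history, every agent wins the next day with probability at least $c$. Almost surely, all agents have the same long-run winning frequency, and it is at least $(M-C)/N$.

One can take $h=1$ for all discount factors, and for all rolling horizons above an absolute constant.

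In particular, the steady-state inefficiency $\eta=(4/N)\langle(y_t-N/2)^2\rangle$ is $O(1/N)$, the smallest possible order.

**Theorem 2.** There is an absolute constant $C$ such that, for every common strategy and all integers $t,R\ge1$,
$$\mathrm{Prob}\big(\Delta(t)<R\big)\le 2^{Ct^2}\big(R/N^{2^{-t}}\big)^{1/2}.$$
Consequently $\tau\ge\ell-2\log_2\ell-O(1)$ with probability tending to 1, uniformly over common strategies.

**Theorem 3.** There are common strategies, not claimed to be stable, for which $\tau\le\ell-\frac12\log_2\ell+O(1)$ with probability tending to 1.

Below, $N$ is large, and $c,C$ denote positive constants that may change from line to line. All estimates are uniform in the state and in the horizon.

## III. Efficiency and fairness of the rule

Fix a state $k<M$, and call the anchors' restaurant A. Write $p=p_k$, $q=1-p$ and $x=p/q$. We call $p_k$ *admissible* if $x_k^-\le x\le x_k^+$, where
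$$x_1^-=\frac2{3M},\qquad x_k^-=\frac{k-1}{M+1}\quad(k\ge2),\qquad x_k^+=\sqrt{\frac{k(k+1)}{M(M+1)}}.$$
In this section we prove parts 2 and 3 of Theorem 1 for every admissible choice.

Consider a floater, Bob. The number of other agents at A is $M+z$, where $k+z$ is binomial with parameters $M+k$ and $p$. Since $x_k^+\le\min\{1,(k+1)/M\}$, we have $p\le1/2$. The mean of $k+z$ lies between $\max(2/3,k-1)$ and $k+1$, and its variance is of order $k$. The same holds for the total number $J$ of floaters at A, also when $k=M$.

Let $P(z)$ be the distribution of $z$. For $z\ge1$ put
$$\delta_z=P(z)-P(-z),\qquad Q_z=P(z)+P(-z),\qquad T=\sum_{z\ge2}Q_z .$$
The ratios
$$\rho_z=\frac{P(z+1)}{P(z)}=x\,\frac{M-z}{k+z+1}\tag{1}$$
decrease with $z$. For $1\le z\le k$,
$$\frac{P(z)}{P(-z)}=\prod_{i=1}^z\rho_{i-1}\rho_{-i},\qquad \rho_{i-1}\rho_{-i}=x^2\,\frac{M(M+1)-i(i-1)}{k(k+1)-i(i-1)}.\tag{2}$$
These factors increase with $i$. At $x=x_k^+$ the first equals 1, and so every $\delta_z$ is nonnegative there.

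**Lemma 1.** For admissible $p_k$:

(a) $P(z)$ and $P(-z)$ are nonincreasing for $z\ge1$. Both $\max P$ and $\sum_{z\ge1}|\delta_z|$ are $O(k^{-1/2})$.

(b) If $k\ge2$, then $P(0)\le1.25\,T$ and $Q_1-Q_2\le3.2\,T$. If $k=1$, then $P(0)\le13.6\,Q_2$. In both cases $T\ge c$.

(c) Both $\delta_1$ and $P(2)-P(0)$ lie in $[-C_1P(0)/(k+1),\,0]$, for an absolute constant $C_1$.

*Proof.* (a) We have $\rho_1\le1$, and $\rho_{-2}\ge1$ if $k\ge2$. The bound on $\max P$ is the standard one for a binomial with variance of order $k$.

At $x_k^+$ we have $\sum|\delta_z|=\mathrm{Prob}(z>0)-\mathrm{Prob}(z<0)$, which is $O(k^{-1/2})$ by the Berry–Esseen theorem. The admissible range of $p$ has length $O(1/M)$, and $\sum_z|\partial P(z)/\partial p|=O(Mk^{-1/2})$ on it. So the bound holds throughout the range.

(b) For $k\ge2$, Eq. (1) gives
$$\frac{P(2)P(-2)}{P(0)^2}=\frac{k(k-1)}{(k+1)(k+2)}\cdot\frac{M(M-1)}{(M+1)(M+2)}\ge\frac16-o(1).$$
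Hence $Q_2\ge0.8P(0)$. Also $\rho_1\ge\frac14-o(1)$ and $\rho_{-2}\le3+o(1)$, so $Q_1\le4.2\,Q_2$.

For $k=1$ we have $Q_2/P(0)=\rho_0\rho_1\ge\frac2{27}-o(1)$, and $\rho_{-1},\rho_0,\rho_1\ge c$. In both cases $1-T=P(0)+Q_1=O(T)$.

(c) The signs follow from $\rho_0\rho_1\le\rho_0\rho_{-1}\le1$. The sizes follow from $\log\rho_z=O(1/k)$ for $|z|\le1$. ∎

**Lemma 2.** For fixed $h$ and all admissible $p_k$, parts 2 and 3 of Theorem 1 hold, with constants depending only on $h$. Moreover, let $u_k$ be the expected payoff per agent from state $k$, either discounted or summed over any fixed number of days. Then
$$\max_{j,k}|u_j-u_k|=O(\ell/\sqrt N).\tag{3}$$

*Proof.* In state $k$, the next $\Delta$ is the distance from $J$ to $\{k,k+1\}$. Thus $\langle\Delta^2\rangle\le k+2\le3k$. The next state $k'$ equals $\Delta$ unless $\Delta<h$, in which case it equals $k$. That case has probability $O(k^{-1/2})$. So, for some $C_2\ge1$,
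$$\langle k'\rangle\le C_2\sqrt k .\tag{4}$$
Iterating with Jensen's inequality, as in [15], shows that the mean state after day $t$ is at most $C_2^2M^{2^{-t}}$. This gives the bound on $\langle\Delta(t)^2\rangle$.

By (4), the state decreases on average by at least 1 per day outside a fixed bounded set. The mean time to enter or return to that set from $k$ is therefore $O(k)$. At each visit, a perfect day has probability at least $c$. So the mean waiting time for a perfect day from state $k$ is $O(k)$. The mean state on day $\lceil\ell\rceil$ is bounded, and hence $\langle\tau\rangle\le\ell+C$.

Now run two independent copies from states $j$ and $k$, and apply the same argument to the sum of their states. When this sum is bounded, both jump to $h$ with probability at least $c$. They therefore meet in mean time at most $\ell+C$, after which we run them together. Before they meet, their conditional expected daily payoffs per agent differ by at most $\sqrt{3M}/N$. This proves (3).

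An anchor wins with probability $\mathrm{Prob}(J\le k)$. A floater wins with probability at least $\frac12\mathrm{Prob}(z\ge1)$. Both are bounded below, by the normal approximation for large $k$ and the Poisson approximation for bounded $k$.

Finally, the set of anchors is a finite Markov chain. It can jump from any allowed set to the empty set, and from there to any allowed set. Its stationary distribution is therefore unique, and so is invariant under permutations of the agents. By the ergodic theorem, every agent wins with frequency $(M-\langle\Delta\rangle)/N$, where $\langle\Delta\rangle\le C$ is the stationary mean. ∎

## IV. Stability against far-sighted cheaters

It remains to find admissible probabilities that make the rule stable. A far-sighted agent influences both the next state and her own role in it. We must control the value of this influence uniformly in the horizon.

### A. Discounted payoffs

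Take $h=1$. Let $w_k$ and $l_k$ denote the discounted future payoffs of an anchor and of a floater in state $k$, with weight 1 on the next day. The fraction of floaters is $\theta_k=(M+1+k)/N$. With $d_k=w_k-l_k$, we have
$$w_k=u_k+\theta_kd_k,\qquad l_k=u_k-(1-\theta_k)d_k .\tag{5}$$
State $M$ has no anchors, and we set $d_M=0$.

If Bob joins $M+z$ other agents at A, his total payoff is
$$f(z)=\begin{cases}1+\beta w_{-z-1},&z\le-2,\\ 1+\beta l_k,&z=-1,\\ \beta l_k,&z=0,\\ \beta l_z,&z\ge1.\end{cases}$$
At B he would get $f(-z)$. His gain from choosing B is the odd function $G(z)=f(-z)-f(z)$, with
$$G(1)=1+\beta(l_k-l_1),\qquad G(z)=1+\beta(w_{z-1}-l_z)\quad(z\ge2).\tag{6}$$
He is willing to randomize if
$$\langle G(z)\rangle=\sum_{z\ge1}\delta_zG(z)=0.\tag{7}$$
In state $M$ this holds by symmetry, so we assume $k<M$ from now on.

Next consider an anchor, Alice. She finds $M+z'$ others at A, where $z'$ is distributed as $z$ with probability $p$ and as $z-1$ with probability $q$. Her payoff function $\tilde f$ equals $f+\beta d_k$ at the arguments $-1$ and $0$, and equals $f$ elsewhere.

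The payoffs under the rule are the unique solution of
$$l_k=\langle pf(z)+qf(-z)\rangle,\qquad w_k=\langle\tilde f(z')\rangle,\tag{8}$$
together with the first of these equations for $k=M$. Averaging (8) over the population gives the recursion satisfied by $u_k$. Subtracting the two equations gives $d_k=F_k(d)$, where
$$\begin{aligned}F_k(d)={}&q\Big[P(0)-\sum_{z\ge1}\delta_z+\beta\sum_{i\ge1}\big(P(-i)-P(i+1)\big)d_i\Big]\\&+\beta\big[P(0)+pP(-1)+qP(1)\big]d_k .\end{aligned}\tag{9}$$
So it suffices to solve (7) together with $d=F(d)$, with $w$ and $l$ defined by (5), and then to check Alice's incentive.

Fix $\varepsilon=\min\{1/100,\,1/(10C_1)\}$. We look for $d$ in the compact convex set $\mathcal D$ given by
$$-\varepsilon\le d_1\le12,\qquad -\varepsilon\le d_k\le\min\{8,\,d_1+\tfrac32\}\quad(2\le k<M).$$
Suppose $d\in\mathcal D$, and let $u$ come from any admissible rule. Then (3), (5) and (6) give
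$$\begin{gathered}G(1)\ge\tfrac15,\quad\text{with }G(1)=1\text{ if }k=1,\\ 1-2\varepsilon\le G(2)\le11+\varepsilon,\qquad 1-2\varepsilon\le G(z)\le9+\varepsilon\quad(z\ge3).\end{gathered}\tag{10}$$
For $G(1)$ we used $(1-\theta_k)d_k\le d_1/2+3/4$ and $\theta_1=\frac12+o(1)$. For the other bounds we also used $\theta_{z-1}+1-\theta_z<1$.

**Lemma 3.** If an odd function $G$ satisfies (10), then (7) has exactly one solution $p\in(0,1)$. It is admissible, and depends continuously on $G$.

The proof is in the Appendix.

The coefficients in (9) have mixed signs. The key step is that Bob's indifference lets us replace them by nonnegative ones. By (3) and (5)–(7),
$$-\sum_{z\ge1}\delta_z=\beta\sum_{i\ge1}\big[\theta_i\delta_{i+1}+(1-\theta_i)\delta_i\big]d_i-\beta(1-\theta_k)\delta_1d_k+o(1).$$
Substitute this in (9). In the sum over $i$, the coefficient of $q\beta d_i$ becomes
$$\theta_i\big[P(-i)-P(-i-1)\big]+(1-\theta_i)\big[P(i)-P(i+1)\big],$$
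and both brackets are nonnegative by Lemma 1(a).

Replacing $\theta_i$ by $\frac12$ in this sum costs $O(1/N)$, because $\theta_i-\frac12=O(i/N)$ and $\sum_i i(Q_i-Q_{i+1})\le1$. Replacing the remaining $p,q,\theta_k$ by $0,1,\frac12$ costs $O((k/N)\max P)=O(N^{-1/2})$. Hence, whenever (7) holds,
$$F_k(d)=P(0)+\beta\Big[\big(P(0)+\tfrac12Q_1\big)d_k+\tfrac12\sum_{i\ge1}(Q_i-Q_{i+1})d_i\Big]+o(1).\tag{11}$$
The coefficients in the square bracket are nonnegative and add up to $1-T\le1-c$. Using Lemma 1(b), we draw three conclusions for $d\in\mathcal D$.

(i) For every $k$, we have $F_k\ge-\varepsilon(1-T)-o(1)>-\varepsilon$.

(ii) If $d_1=12$, then
$$F_1\le P(0)+12(1-T)-2Q_2+o(1)\le12-0.4\,T+o(1)<d_1 .$$

(iii) If $k\ge2$ and $d_k=\min\{8,d_1+\frac32\}$, then $d_i\le d_k$ for all $i\ge2$. Therefore
$$F_k\le d_k+T\big[1.25-d_k+1.6\max(d_1-d_k,0)\big]+o(1)<d_k .$$
Indeed, the bracket is at most $-0.35$ if $d_k=8$, and at most $-0.24$ if $d_k=d_1+\frac32$.

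We now define a map on pairs $(p,d)$, where $p$ is an admissible vector and $d\in\mathcal D$. Compute $u$ from $p$, and then $G$ for each state from (5) and (6). Let $p'_k$ be the solution given by Lemma 3. Evaluate $F$ using $p'$, and put
$$d_1'=\min\{F_1,12\},\qquad d_k'=\min\{F_k,\,8,\,d_1'+\tfrac32\}\quad(k\ge2).$$
By (i), this is a continuous map of a compact convex set into itself. By Brouwer's theorem it has a fixed point. By (ii) and (iii), none of the upper bounds is attained there. Thus $d=F(d)$, the quantities (5) are the true payoffs, and Bob is indifferent in every state.

We turn to Alice. Her gain from going to B is
$$\langle\tilde f(-z')-\tilde f(z')\rangle=\langle G(z')\rangle+\beta d_k\big[p\delta_1+q\big(P(2)-P(0)\big)\big].\tag{12}$$
Since $\langle G(z)\rangle=0$, we may write
$$\langle G(z')\rangle=q\sum_zG(z)\big[P(z+1)-\rho_0P(z)\big].\tag{13}$$
Every term is nonpositive, because $G(z)$ has the sign of $z$ and $\rho_z$ is decreasing. The term $z=-1$ alone gives
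$$\langle G(z')\rangle\le-qG(1)P(0)\Big(1-\frac{\rho_0}{\rho_{-1}}\Big)\le-\frac{P(0)}{10(k+1)}.$$
By Lemma 1(c) and $d_k\ge-\varepsilon$, the second term in (12) is at most $\varepsilon C_1P(0)/(k+1)$. So Alice gains nothing by cheating.

The numbers of anchors and floaters are fixed by the attendance record, even after deviations. Thus, after any history, an agent faces a discounted Markov decision problem whose state is $k$ together with her role. We have shown that no one-day deviation is profitable. By Bellman's optimality principle, no change of plan is profitable. This proves Theorem 1 for discounted payoffs.

### B. A rolling horizon of $n$ days

*Long horizons.* Keep $h=1$ and set $\beta=1$. Now $u,w,l$ denote totals over $n-1$ days. Write (9) as $F(d)=\varphi+\mathsf Ld$, where $|\varphi_k|\le1$.

The absolute sum of row $k$ of $\mathsf L$ is $O(k^{-1/2})$ by Lemma 1(a). It is also at most $1-2q\min\{P(-1),P(2)\}$, which is bounded away from 1 for bounded $k$. Hence $\|\mathsf L\|_\infty\le1-c$.

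The true difference of payoffs is $d=\sum_{j=0}^{n-2}\mathsf L^j\varphi$. It is the unique solution of
$$d=F(d)-\mathsf L^{n-1}\varphi .$$
The last term has norm at most $(1-c)^{n-1}$, while (i)–(iii) hold with a margin bounded below by an absolute constant. So there is an absolute $n_0$ such that, for $n\ge n_0$, the fixed-point argument applies with $F-\mathsf L^{n-1}\varphi$ in place of $F$. The check of Alice's incentive is unchanged.

*Short horizons.* For $n<n_0$, take $h$ to be a large constant. All states then have $k\ge h$. By the Berry–Esseen theorem, under any admissible rule every agent wins each day with probability $\frac12+O(h^{-1/2})$, whatever the state and her role.

The gain functions $G$ of Bob and $\tilde G$ of Alice are still odd, since an agent's payoff, next role and next state depend only on the current ones and on the attendance at her own restaurant. Both functions equal $\operatorname{sign}(z)+O(n_0h^{-1/2})$. For large $h$, Lemma 3 applies, and Brouwer's theorem for the map $p\mapsto p'$ gives an admissible rule under which Bob is indifferent.

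In (13) all terms are again nonpositive. For $z\ge1$, Eq. (1) gives $\rho_0-\rho_z\ge\rho_0z/(k+1+z)$. The event $z\ge\sqrt k$ has probability at least $c$, so $\langle G(z')\rangle\le-ck^{-1/2}$.

Lemma 1(a) and unimodality give
$$\sum_{j\ge1}\big|\mathrm{Prob}(z'=j)-\mathrm{Prob}(z'=-j)\big|=O(k^{-1/2}).$$
As $\tilde G-G$ is odd, it follows that
$$\langle\tilde G(z')\rangle\le\big(-c+Cn_0h^{-1/2}\big)k^{-1/2},$$
with $c$ and $C$ independent of $h$. This is negative when $h$ is a large enough absolute constant $h_0$. The proof of Theorem 1 is complete. ∎

## V. A speed limit for all common strategies

We now prove Theorem 2. Here incentives play no part. The *word* of an agent up to day $s$ is $a=(a_0,\dots,a_s)$, where $a_0=1$, and $a_j$ is 1 or 0 according as she went to A or B on day $j$. If $m_a$ agents have word $a$, then $y_j=\sum_am_aa_j$, with $y_0=N$.

The first step shows that an attendance is unpredictable if it can be changed by exchanging agents among well-populated words, without changing the earlier record.

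**Lemma 4.** Let $v$ be an integer vector indexed by the words up to day $s$, with Euclidean norm $|v|$. Suppose that $\sum_av_aa_j=0$ for $0\le j<s$, and that $\sum_av_aa_s\ne0$. Then, for every $y$ and every $H\ge1$,
$$\mathrm{Prob}\big(y_s=y,\text{ and }m_a\ge H\text{ whenever }v_a\ne0\ \big|\ y_1,\dots,y_{s-1}\big)\le\frac{2|v|}{\sqrt H}.$$

*Proof.* Fix the values of $y_1,\dots,y_{s-1}$. Feeding them to the strategy assigns a word to each seed. Let $\pi_a$ be the probability of the word $a$. By induction on the day, the fixed attendances actually occur exactly when these words add up to them. The conditional distribution of $m$ is therefore proportional to
$$W(m)=\prod_a\frac{\pi_a^{m_a}}{m_a!},$$
on the nonnegative integer vectors with $\sum_am_aa_j=y_j$ for all $j<s$.

Take $m$ in the stated event, and an integer $j$ with $1\le j\le\sqrt H/(2|v|)$. Both $m\pm jv$ satisfy the constraints. For integers $0\le g\le r$ with $r\ge1$,
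$$\frac{r!^2}{(r+g)!\,(r-g)!}=\prod_{i=1}^g\Big(1-\frac g{r+i}\Big)\ge1-\frac{g^2}r .$$
Hence $W(m+jv)W(m-jv)\ge\frac34W(m)^2$, and so $W(m+jv)+W(m-jv)\ge W(m)$.

The line $m+\mathbb Zv$ thus has total weight at least $W(m)\sqrt H/(2|v|)$. Each such line has at most one point with $y_s=y$. Summing over lines proves the claim. ∎

Now consider the $2^t$ words up to day $t$. Let $V(L)$ be the real span of the words used by more than $L$ agents. Put
$$\Lambda=N^{2^{-t}}/R,\qquad L_0=R,\qquad L_{j+1}=\Lambda L_j^2,$$
so that $L_t=N/\Lambda$. We may assume $\Lambda>2^{t+2}$, as the bound is otherwise trivial. Then $2^tL_t<N/4$, and $R<N/4$.

Suppose that $\Delta(t)<R$. Each restaurant then has more than $N/4$ customers on day $t$, so $V(L_t)$ contains words with both values of $a_t$. Thus
$$t+1\ge\dim V(L_0)\ge\dots\ge\dim V(L_t)\ge2 .$$
Two consecutive spaces must coincide. Fix such a pair of thresholds $L=L_j$ and $H=L_{j+1}$, and write $V=V(L)=V(H)$. Fix also a list of $t+1$ words, with repetitions allowed, that span $V$ and are each used by more than $H$ agents. There are at most $t\,2^{t(t+1)}$ choices of $j$ and the list. We bound the probability of each.

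Regard the coordinates as linear forms on $V$. Let $s$ be the least index such that $a_t$ is a linear combination of $a_0,\dots,a_s$. Both values of $a_t$ occur, so $s\ge1$. By minimality, $a_s$ is not a combination of the earlier coordinates.

The minors of a binary matrix of order at most $t+1$ are integers of size at most $D=(t+1)!$. Cramer's rule therefore gives two objects, both determined by the list.

* There is a relation $a_t=\sum_{i\le s}c_ia_i$ on $V$, with all $|c_i|\le D$ and $|c_s|\ge1/D$.
* There is a vector $v$ as in Lemma 4, with $|v|\le D\sqrt{t+1}$, supported on the listed words cut off at day $s$. Indeed, on these words the kernel of the coordinates $0,\dots,s-1$ is spanned by integer vectors with entries at most $D$ in size. Coordinate $s$ does not vanish on all of them.

Sum the relation over the agents. At most $2^tL$ agents have words outside $V$, and $|y_t-N/2|\le R\le L$. This gives
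$$\Big|\frac N2-\sum_{i\le s}c_iy_i\Big|\le L+2^t(t+2)DL .$$
So $y_s$ must take one of $O(2^ttD^2L)$ values, which are determined by the earlier attendances. Every word in the support of $v$ is used by more than $H$ agents. By Lemma 4, the probability of all this is
$$O\big(2^tt^{3/2}D^3L/\sqrt H\big).$$
Since $L/\sqrt H=\Lambda^{-1/2}$, summing over the choices gives $2^{Ct^2}\Lambda^{-1/2}$, as claimed.

Finally, take $R=1$. For $t\le\ell-2\log_2\ell-C'$ we have $\log_2N^{2^{-t}}\ge2^{C'}\ell^2$. If the constant $C'$ is large enough, the sum of our bounds over these days tends to zero. This proves Theorem 2. ∎

Shared randomness that is independent of the seeds does not help, since we may condition on it.

## VI. Saving days with a long memory

We prove Theorem 3. The agents assemble a set of almost $M$ members in batches, and complete it with small groups whose sizes they have learned along the way. All these sizes are read from one integer, in the spirit of coin-weighing schemes [17]. The encoding uses a binary matrix with an exponentially large inverse, a classical phenomenon [18]. Agents may act arbitrarily whenever an instruction below is undefined.

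Put $b=\lfloor\sqrt\ell/5\rfloor$ and $m=\lfloor\ell/2\rfloor$, so that $8b^2<m$.

*Small groups.* Before day 1, each agent privately joins group $i$ with probability $\mu_i/N$, for $1\le i\le2b$, and otherwise joins a *pool*. For $1\le i\le b$ we take
$$\mu_i=1,\qquad \mu_{b+i}=\frac b8\Big(\frac32\Big)^{i-1}.$$
By Chebyshev's inequality, the following hold with probability tending to 1. At least $b/4$ of the first $b$ groups have exactly one member. Each of the last $b$ groups is within ten percent of its mean size. All the sizes $g_i$ are at most $2^b$. We condition on a grouping with these properties.

The singletons and the groups $b+1,\dots,b+i$ together have at least $\frac b8\big(0.2+1.8(3/2)^i\big)$ members, which exceeds the size of the next group. By induction, every integer from 0 to $(3/2)^b$ is the size of a union of groups.

*Batches.* Disjoint batches are drawn from the pool, one at a time. Let $X_s$ be the size of batch $s$, and let $\Gamma_s=M-X_1-\dots-X_s$ be the deficit. Define targets
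$$\alpha_0=M,\qquad \alpha_s=\ell\sqrt{\alpha_{s-1}}=\ell^2(M/\ell^2)^{2^{-s}}.$$
Each agent still in the pool joins batch $s$ with probability $(\hat\Gamma_{s-1}-\alpha_s)/\hat N_{s-1}$. Here $\hat\Gamma$ and $\hat N$ are public estimates of the deficit and of the size of the pool, specified below.

*The first $m$ days.* On day $s\le m$, restaurant A is visited by batch $s$ and by batches $s-1,s-3,s-5,\dots$. In addition, group $i$ visits A on day $m-4bi$ only. Everybody else goes to B. If $e_s$ is the contribution of the groups, then
$$y_s=X_s+X_{s-1}+X_{s-3}+\dots+e_s .$$
The reciprocal of the series $1+\zeta+\zeta^3+\zeta^5+\cdots$ is $1-\zeta/(1+\zeta-\zeta^2)$. Its coefficients are $\gamma_0=1$ and $\gamma_j=(-1)^j\mathrm{Fib}_j$ for $j\ge1$, where $\mathrm{Fib}_j$ is the $j$-th Fibonacci number. The agents can therefore compute
$$\hat X_s=\sum_{j=0}^{s-1}\gamma_jy_{s-j}=X_s+\sum_{j=0}^{s-1}\gamma_je_{s-j}.$$
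They use $\hat\Gamma_s=M-\sum_{j\le s}\hat X_j$ and $\hat N_s=N-\sum_{j\le s}\hat X_j$. The errors are $O(mb\,2^{m+b})=O(2^\ell)$. This is negligible beside $\alpha_s\ge M^{2^{-m}}$.

*Reading the groups.* On day $m+1$ only batch $m$ visits A. This reveals $X_m$, and hence
$$\hat X_m-X_m=\sum_{i=1}^{2b}\mathrm{Fib}_{4bi}\,g_i .$$
Successive coefficients grow by a factor of at least $4^b$, while $0\le g_i\le2^b$. So this number determines every $g_i$, and with them every earlier $X_s$.

*The remaining days.* All estimates are now exact. Further batches are drawn, one a day, and only the new batch visits A. We stop at the first $s$ with $2\alpha_s\le(3/2)^b$. Since $\alpha_s\le\ell^2\,2^{2^{\ell-s}}$, this happens at
$$s\le\ell-\log_2b+O(1)=\ell-\tfrac12\log_2\ell+O(1).$$

It remains to check that the deficit follows its targets. Suppose $\alpha_{s-1}/2\le\Gamma_{s-1}\le2\alpha_{s-1}$. Up to the stopping point $\alpha_s=o(\alpha_{s-1})$, so the joining probability lies in $[0,1]$. Given the past, $\Gamma_s$ has mean $(1+o(1))\alpha_s$ and variance $O(\alpha_{s-1})=O(\alpha_s^2/\ell^2)$. It lies in $[\alpha_s/2,2\alpha_s]$ except with probability $O(\ell^{-2})$. The total failure probability over all batches is $O(1/\ell)$.

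The final deficit is therefore an integer between 0 and $(3/2)^b$. On the next day all batches go to A, together with a publicly determined union of groups of exactly this size. The attendance is $M$. ∎

## VII. Discussion

The trapping state of [4,5] arises when a perfect split is allowed to decide the agents' roles on the following day. If such days are ignored, the losers always have a reason to randomize. Fluctuations of order one, equal long-run payoffs and stability against individual cheaters then hold together. For $\beta=0$, Eq. (7) is the indifference condition of [4], so the shift probabilities found there can be used unchanged. For all horizons, the mean number of floaters who shift in state $k$ lies between $k-1$ and $k+1$.

Theorem 2 shows that the recursion $\Delta\to\sqrt\Delta$ is a property of the game itself. On any fixed day, a planner who may prescribe an arbitrary common strategy obtains the same exponent as selfish agents who remember one day. Over the whole approach to a perfect split, the planner saves only $O(\log\log\log N)$ days.

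Some questions remain. Our equilibrium leaves a bounded but positive average shortfall, whereas the slower cycle of [6] leaves none. We have not shown that it is unique, and we have not treated coalitions or agents with differing horizons. Finally, Theorems 2 and 3 place the coefficient of $\log_2\log_2\log_2N$ in the optimal saving between $1/2$ and $2$, and we have not determined it.

## Appendix

We prove Lemma 3. Up to a positive factor, $\langle G(z)\rangle$ is a polynomial in $x$ whose coefficients change sign once, from negative to positive. By Descartes' rule it has exactly one positive root. This root is simple, and so depends continuously on $G$.

At $x_k^+$ all $\delta_z$ are nonnegative, so $\langle G\rangle\ge0$. It remains to show that $\langle G\rangle<0$ at $x_k^-$.

For $k=1$, the variable $z+1$ tends to a Poisson variable of mean $2/3$. By (10),
$$\langle G\rangle\le\delta_1+(11+\varepsilon)T\ \longrightarrow\ e^{-2/3}\Big[-\tfrac79+(11+\varepsilon)\big(e^{2/3}-\tfrac{17}9\big)\Big].$$
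This is negative, since $e^{2/3}-\frac{17}9<0.06$.

For $k\ge2$ we have $p=(k-1)/(M+k)$. The $i$-th factor in (2) is at most $(k-1)^2/[k(k+1)-i(i-1)]$, and hence at most 1 when $i(i-1)\le3k-1$. The factors increase with $i$, and $P(-z)=0$ for $z>k$. So there is an integer $y$ with $2\le y\le k$ such that $\delta_z\le0$ for $z\le y$ and $\delta_z>0$ for $y<z\le M$. Either $y=k$, or the factor with $i=y+1$ exceeds 1. In both cases
$$y(y+1)\ge3k.\tag{A1}$$

We first bound the positive part $S=\sum_{z>y}\delta_z$. Put
$$\psi(z)=p(M-z)P(z)=q(k+z+1)P(z+1).$$
Then $(z+1)P(z)=\psi(z-1)-\psi(z)$. Summing over $|z|>y$, and using $P(-y)\ge P(y)$, we find
$$(y+1)S\le\sum_{|z|>y}(z+1)P(z)=p(M-y)P(y)-q(k-y)P(-y)\le(y-1)P(y).$$
By (A1), $k+y\le y(y+4)/3$. Eq. (1) then gives
$$\frac{P(y)}{P(1)}\le\prod_{i=2}^y\frac{k-1}{k+i}\le\exp\Big[-\frac{(y+4)(y-1)}{2(k+y)}\Big]\le\exp\Big[-\frac32+\frac3{2y}\Big].$$
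Since $(y-1)/(y+1)\le e^{-2/y}$, we obtain
$$S\le e^{-3/2}P(1).\tag{A2}$$

Next we use Simmons' theorem [19]: if a binomial variable $r$ has success probability less than $1/2$ and positive integer mean $\mu$, then $\mathrm{Prob}(r<\mu)>\mathrm{Prob}(r>\mu)$. With $r=k+z$ and $\mu=k-1$, this says that $\mathrm{Prob}(z\le-2)>\mathrm{Prob}(z\ge0)$. As $\rho_0\le1$,
$$\sum_{z\ge2}\delta_z\le-P(0)-P(1)\le-2P(1).\tag{A3}$$

The term $\delta_1G(1)$ is nonpositive, and positive $\delta_z$ occur only for $z\ge3$. Combining (10), (A2) and (A3),
$$\langle G\rangle\le(1-2\varepsilon)\sum_{z\ge2}\delta_z+(8+3\varepsilon)S\le\big[-1.96+8.03\,e^{-3/2}\big]P(1)<0 .\qquad∎$$
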